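# How Many Voters Does Sample Compression Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Kontorovich and Sadigurschi (2018) turn any consistent regressor into a bounded sample compression scheme, whose reconstruction is the median of several of its hypotheses. We determine how many hypotheses this requires. For every class with finite fat-shattering dimensions, the least odd number that works for all sufficiently accurate proper learners is exactly $2r+1$, where $r$ is a higher-order analogue of the star number. The transition is abrupt: with $2j-1<2r+1$ voters, compressing $m$ examples requires subsamples of size $m^{1/j}$, up to a factor $\log^{1-1/j}m$ which is sometimes present and sometimes not. In VC-dimension $d$, the worst case is exactly $2^{d+1}-1$ voters, whatever rule combines the votes. Lipschitz functions need one voter and bounded-variation functions need three. A ReLU architecture with $D$ inputs needs at most $2D+1$, regardless of its size.

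## 1 Introduction

A sample compression scheme keeps a few examples from which all the labels of a sample can be recovered. Moran and Yehudayoff (2016) showed that any consistent proper learner for a VC class yields such a scheme. The learner is run on several small subsamples, and the resulting hypotheses vote. Hanneke, Kontorovich and Sadigurschi (2018), henceforth HKS, made this conversion efficient and extended it to regression, where the vote is a median and every label is recovered to within $\varepsilon$.

The conversion asks nothing of the learner beyond fitting its input, but reconstruction must call it once per voter. Boosting produces $O(\log m)$ voters for a sample of size $m$. HKS sparsify these to $O(d^*\log^2(d^*/\varepsilon))$, where $d^*$ is the dual fat-shattering dimension at a scale proportional to $\varepsilon$. For their two applications, Lipschitz and bounded-variation functions, this number grows as $\varepsilon\to0$.

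We ask how far the sparsification can go. *For a given class, what is the least number of voters with which every learner becomes a bounded compression scheme, and what happens with fewer?*

**Our contribution.** We identify a single obstruction. A *$j$-star* is a family of hypotheses, any $j$ of which err together at a point where all the others are accurate.

(a) A median of $2j-1$ voters gives bounded compression for all learners if and only if the class does not contain arbitrarily large $j$-stars. The voters can then be found in near-linear time.

(b) Otherwise, the worst-case subsample size is $m^{1/j}$ up to a logarithmic factor. In particular, no rate between constant and polynomial occurs.

(c) We compute the number of voters for several standard classes. It can be arbitrarily smaller than the dual dimension.

## 2 Definitions and notation

Let $[N]=\{1,\dots,N\}$ and $\mathcal F\subseteq[-1,1]^{\mathcal X}$. Points $x_1,\dots,x_k$ are *$t$-shattered* if there are thresholds $s_1,\dots,s_k$ such that, for each $P\subseteq[k]$, some $h\in\mathcal F$ has $h(x_a)\ge s_a+t$ for $a\in P$ and $h(x_a)\le s_a-t$ for $a\notin P$. The largest such $k$ is the fat-shattering dimension $d(t)$. Exchanging points and functions defines the dual dimension $d^*(t)$. **We assume throughout that $d(t)<\infty$ for all $t>0$, and that $0<\varepsilon<1$.**

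An *$\alpha$-learner* is a map $\mathcal A$ which, given a labeled sample $f|_T$ with $f\in\mathcal F$ and $T$ finite and nonempty, returns some $h\in\mathcal F$ with $|h-f|\le\alpha$ on $T$. A $0$-learner is called *consistent*.

For odd $n$, let $K_{\mathcal A}(n,m)$ be the least $k$ with the following property. For every $f\in\mathcal F$ and every nonempty $S\subseteq\mathcal X$ with $|S|\le m$, there are nonempty $T_1,\dots,T_n\subseteq S$, each of size at most $k$, such that the *voters* $h_i=\mathcal A(f|_{T_i})$ satisfy
$$\max_{x\in S}\big|\operatorname{Med}(h_1(x),\dots,h_n(x))-f(x)\big|\le\varepsilon .$$
Listing the $T_i$ gives a uniformly $\varepsilon$-approximate compression scheme with at most $nk$ examples and $O(n\log(k+1))$ bits. We always write $n=2j-1$. The median fails at $x$ exactly when $j$ voters err there by more than $\varepsilon$ in the same direction.

The *voting number* $\operatorname{vote}_{\mathcal F}(\varepsilon)$ is the least odd $n$ such that, for some $\alpha>0$, every $\alpha$-learner has $\sup_mK_{\mathcal A}(n,m)<\infty$.

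For $\{0,1\}$-valued classes, $\varepsilon$ is immaterial, every learner with $\alpha<1$ is consistent, and the median is the majority. We then write $d$ and $d^*$ for the primal and dual VC-dimensions.

## 3 Main results

**Definition 1.** A *$j$-star of size $N\ge j$ and tolerance $\alpha<\varepsilon$* consists of functions $f,h_1,\dots,h_N\in\mathcal F$, a sign $\sigma\in\{\pm1\}$, and a point $x_I$ for each $j$-element set $I\subseteq[N]$, such that
$$\sigma\big(h_i(x_I)-f(x_I)\big)>\varepsilon\quad(i\in I),\qquad |h_i(x_I)-f(x_I)|\le\alpha\quad(i\notin I).$$
The *star rank* $r_{\mathcal F}(\varepsilon)$ is the largest $j\ge1$ for which $j$-stars exist of every size and every positive tolerance. It is $0$ if there is no such $j$.

The points $x_I$ of a star are distinct. Fixing one index in $I$ turns a $j$-star of size $N$ into a $(j-1)$-star of size $N-1$, so every $1\le j\le r_{\mathcal F}(\varepsilon)$ has the stated property. Theorem 3 shows that the rank is finite.

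**Theorem 2 (The number of voters).** *Let $r=r_{\mathcal F}(\varepsilon)$. Then*
$$\operatorname{vote}_{\mathcal F}(\varepsilon)=2r+1 .$$
*More precisely, the following hold for $n=2j-1$.*

*(a) If $j>r$, there are $\alpha>0$ and $k<\infty$ such that $K_{\mathcal A}(n,m)\le k$ for every $\alpha$-learner and every $m$. In expectation, the subsamples are found with $O(\log m)$ calls to $\mathcal A$ on at most $k$ examples, and $O(m\log m)$ hypothesis evaluations and arithmetic operations.*

*(b) If $j\le r$ and $0<\alpha<\varepsilon$, then every $\alpha$-learner satisfies*
$$K_{\mathcal A}(n,m)=O\big(m^{1/j}\log^{1-1/j}m\big),$$
*and some $\alpha$-learner satisfies $K_{\mathcal A}(n,m)\ge m^{1/j}/6$ for all $m$.*

*(c) For every $j\ge2$, each of the two orders of growth in (b) is the exact worst-case order for some binary class.*

The constants may depend on $\mathcal F,\varepsilon,n$ and $\alpha$. The upper bounds cover consistent learners. So does the lower bound whenever the stars have tolerance zero, as in binary classes and in all our examples. In general a positive tolerance is needed, because one exact real label can identify the target.

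**Theorem 3 (Voters and dimension).**

*(a) For every $t<\varepsilon/2$,*
$$\operatorname{vote}_{\mathcal F}(\varepsilon)\le\min\big\{2d^*(t)+1,\ 2^{d(t)+1}-1\big\}.$$

*(b) For every $d\ge1$, some binary class of VC-dimension $d$ has voting number $2^{d+1}-1$. It has a consistent learner for which fewer voters require subsamples of size $\Omega(m^{1/(2^d-1)})$. This holds even if the majority is replaced by an arbitrary function of the votes, chosen after seeing the sample.*

**Theorem 4 (Examples).** *The following classes have the stated voting numbers.*

| Class | Voting number |
|---|---|
| $L$-Lipschitz functions on a totally bounded metric space | $1$ |
| Functions $[0,1]\to[0,1]$ of variation at most $v$, for $\varepsilon\le\min\{1/2,v/16\}$ | $3$ |
| Halfspaces in $\mathbb R^D$ | $2\lfloor D/2\rfloor+1$ |
| Any semialgebraic family on $\mathbb R^D$ | at most $2D+1$, which is attained |
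| Linear functionals of norm at most $1$ on the unit ball of $\ell_2$, for $\varepsilon^{-2}\notin\mathbb N$ | $2\lfloor\varepsilon^{-2}\rfloor+1$ |

Section 8 also gives the full trade-off between voters and subsample size for bounded variation.

## 4 Related work

Recent progress on compression concerns its size, its scale and properness. Cai et al. (2026) obtain size nearly quadratic in the VC-dimension, and Chernikov (2026) obtains proper schemes of size $2^{O(d)}$. Such results are free to design the reconstruction map. Our lower bounds concern votes among the outputs of a given learner and do not restrict those schemes. Aiyer et al. (2026) sharpen the scale in the HKS theorem and derive a covering bound that we use.

The case of one binary voter is known. Hanneke, Moran, Shlimovich and Yehudayoff (2025) show that boundedly many selected examples suffice for every empirical risk minimizer exactly when the star number of Hanneke and Yang (2015) is finite. That condition is $r=0$, so their result is the first level of the hierarchy in Theorem 2.

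The closest tool is the $(p,q)$-theorem of Matoušek (2004), proved by the method of Alon and Kleitman (1992). Applied to error sets with $(p,q)=(2j-1,j)$, it shows that $2j-1$ voters suffice for a binary class with dual shatter function $o(N^j)$. Bays, Kaplan and Simon (2025) use it to construct majority votes. Thus the binary cases of our upper bounds $2d^*+1$ and $2D+1$ already follow from Matoušek's theorem. His condition is not necessary: Section 6 gives a class for which it yields $2D+1$ voters while the truth is three. We follow the same outline, but replace fractional Helly counting by a Ramsey argument that extracts the obstruction itself.

For small expected error, three voters are optimal in every VC class (Aden-Ali et al., 2024; see also Rawal and Zhivotovskiy, 2026). By Theorem 3, no universal number suffices when every label must be recovered.

## 5 Boosting with Accurate Voters

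Fix $f\in\mathcal F$ and $0\le\alpha<\beta<1$. For a finitely supported distribution $\mu$, call $T$ a *$\delta$-net* if every $h\in\mathcal F$ with $|h-f|\le\alpha$ on $T$ satisfies $\mu(|h-f|>\beta)\le\delta$. Supersets of nets are nets.

We use the following case of Aiyer et al. (2026, Theorem 2). If $d(t)$ is finite for all $t>0$, then for each $\eta>0$ there is an $a$ such that the restriction of $\mathcal F$ to any $\ell\ge2$ points has an $\eta$-cover in the maximum norm of size at most $\ell^a$. Double sampling then gives a version of the generic weak learner of HKS.

**Lemma 5.** *There is a constant $C=C(\mathcal F,\alpha,\beta)$ such that, for all $f,\mu$ and $0<\delta\le1/2$, a sample of $k=\lceil C\delta^{-1}\ln(1/\delta)\rceil$ independent points from $\mu$ is a $\delta$-net with probability at least $1/2$.*

*Proof.* Take $C$ large enough that $k\ge8/\delta$, and draw a second sample of size $k$. By Chernoff's bound, a fixed set of mass above $\delta$ contains at least $\delta k/2$ of its points with probability at least $1/2$. So the failure probability is at most twice that of the following event: some $h$ has error at most $\alpha$ throughout the first sample, and error above $\beta$ in at least $\delta k/2$ positions of the second.

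Condition on the $2k$ points, fix a $(\beta-\alpha)/2$-cover on them, and swap corresponding points of the two samples at random. In the event above, some cover element differs from $f$ by more than $(\alpha+\beta)/2$ in at least $\delta k/2$ positions, all in the second sample. For a fixed element this has probability at most $2^{-\delta k/2}$. The failure probability is therefore at most $2(2k)^a2^{-\delta k/2}$, which is at most $1/2$ for large $C$. ∎

As a booster, the doubling rule of Welzl (1988) and Clarkson (1995) is enough.

**Lemma 6.** *Let $|S|\le m$ with $m\ge2$. Suppose a procedure, given any distribution $\mu$ on $S$, returns $B\subseteq S$ with $\mu(B)\le\delta$. Then $L=\lceil\delta^{-1}\log_2m\rceil$ calls yield sets $B_1,\dots,B_L$ such that each point lies in at most $3\delta L$ of them.*

*Proof.* Begin with unit weights. In each round, call the procedure on the normalized weights and double the weights in the returned set. A point doubled $b$ times satisfies $2^b\le m(1+\delta)^L\le2^{3\delta L}$. ∎

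## 6 The Star Rank

We prove Theorem 3, using the identity $\operatorname{vote}=2r+1$ established in the next section.

*Proof of Theorem 3(a).* Put $d=d(t)$ and suppose there is a $2^d$-star of size $2^{d+1}$ and tolerance $\varepsilon-2t$. Index its hypotheses by the subsets $P\subseteq[d+1]$. For $a\in[d+1]$, the set $I_a=\{P:a\in P\}$ has $2^d$ elements. At $x_{I_a}$, the value $\sigma(h_P-f)$ exceeds $\varepsilon$ if $a\in P$ and is at most $\varepsilon-2t$ otherwise. These $d+1$ points are $t$-shattered, a contradiction. Hence $r\le2^d-1$.

For the dual bound, suppose $r\ge1$ and let $\alpha=(\varepsilon-2t)/2$. Take a large $r$-star of tolerance $\alpha$. By symmetry, assume $\sigma=1$. Partition $[-1,1]$ into intervals of length at most $\alpha$, and color $I$ by the interval containing $f(x_I)$. Ramsey's theorem gives a substar of size $2r$ on which all $f(x_I)$ lie in one interval $[y,y+\alpha]$. There, $h_i(x_I)>y+\varepsilon$ for $i\in I$, and $h_i(x_I)\le y+\varepsilon-2t$ otherwise. Since $I\cap[r]$ ranges over all subsets of $[r]$, the functions $h_1,\dots,h_r$ are $t$-shattered in the dual. Hence $r\le d^*(t)$. ∎

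*Proof of Theorem 3(b).* Let $r=2^d-1$. The points are pairs $(I,b)$, where $I\subset\mathbb N$ has $r$ elements and $b\in\{0,1\}$. The class consists of
$$f(I,b)=b,\qquad h_i(I,b)=b\oplus\mathbb I[i\in I]\quad(i\in\mathbb N).$$
At each point of a shattered set of size $d+1$, at least $2^d$ functions would differ from $f$. Only $r$ do, so the VC-dimension is at most $d$. The points $(I,0)$ form arbitrarily large $r$-stars. By part (a), the VC-dimension is exactly $d$ and the star rank is exactly $r$.

On $f|_T$, let the learner return $h_i$ for the least index $i$ appearing in no point of $T$. Let $S$ consist of the $2\binom Nr$ points with $I\subseteq[N]$, where $N\ge2r$. Consider at most $2r$ voters, each trained on fewer than $N/r$ points. Their indices lie in $[N]$, so they are covered by two disjoint $r$-sets $I,I'\subseteq[N]$. Every voter takes the same value at $(I,0)$ as at $(I',1)$. These points have different labels, so no function of the votes is correct on both. Finally, $N/r=\Omega(|S|^{1/r})$. ∎

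The dual bound can be far from tight. On $\mathbb N^D$, take the zero function and the indicators $\mathbb I[x_c=a]$, for $c\in[D]$ and $a\in\mathbb N$. Then $d^*\ge D$, and the dual shatter function has order $N^D$. Consider a $2$-star of size $N\ge3$, whose hypotheses are necessarily distinct. If $\sigma=1$, they use different coordinates, so $N\le D$. If $\sigma=-1$, then $N-2$ of them equal $1$ at one point, so $N\le D+2$. The indicators with $c=1$ form arbitrarily large $1$-stars. The voting number is therefore three.

## 7 From Boosting to Few Voters

### 7.1 Enough Voters

Let $j>r$. There are $\beta\in(0,\varepsilon)$ and $N\ge n$ such that no $j$-star has size $N$ and tolerance $\beta$. By Ramsey's theorem, there is an $R$ such that every $3$-coloring of the $j$-subsets of $[R]$ has a monochromatic set of size $N$. Put
$$\alpha=\beta/2,\qquad\delta=\frac1{6R^{j+1}},$$
and take $k$ from Lemma 5. None of these parameters depends on the sample or the learner.

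> **Algorithm** $\mathtt{Elect}(f|_S,n)$
>
> 1. Run Lemma 6 with the following procedure. Given $\mu$, draw a set $T$ by sampling $k$ times from $\mu$. Set $h=\mathcal A(f|_T)$ and $B=\{x\in S:|h(x)-f(x)|>\beta\}$. Repeat until $\mu(B)\le\delta$.
> 2. Draw $n$ of the $L$ resulting hypotheses independently and uniformly. Repeat until their median is $\varepsilon$-accurate on $S$.
> 3. Return their training sets.

**Lemma 7.** *Let $\nu$ be a finitely supported distribution on $\mathcal F$ such that $\nu\{h:|h(x)-f(x)|>\beta\}\le3\delta$ for each $x\in S$. Then the median of $n$ independent draws from $\nu$ is $\varepsilon$-accurate on $S$ with probability at least $\frac12\binom Rn^{-1}$.*

*Proof.* Fix an order on $S$, and draw $h_1,\dots,h_R$ independently from $\nu$. Color each $j$-set $I\subseteq[R]$ by the first applicable rule:

- color $+1$ if some $x\in S$ has $h_i(x)-f(x)>\varepsilon$ for all $i\in I$;
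- color $-1$ if some $x\in S$ has $f(x)-h_i(x)>\varepsilon$ for all $i\in I$;
- color $0$ otherwise.

In the first two cases, let $x_I$ be the first such point.

The color of $I$ and the point $x_I$ depend only on $(h_i)_{i\in I}$. They are therefore independent of each $h_l$ with $l\notin I$. A union bound shows that, with probability at least $1-3\delta R^{j+1}=1/2$,
$$|h_l(x_I)-f(x_I)|\le\beta\quad\text{for all $I$ of nonzero color and all }l\notin I. \tag{1}$$

Assume (1) and take a monochromatic set of $N$ indices. If its color were $\pm1$, it would form a $j$-star of size $N$ and tolerance $\beta$. So its color is $0$, and any $n$ of its hypotheses have an $\varepsilon$-accurate median. Thus, with probability at least $1/2$, some $n$-subset of $[R]$ succeeds. All $\binom Rn$ subsets have the same success probability, and the claim follows. ∎

*Proof of Theorem 2(a).* By Lemma 5, each of the $L=O(\log m)$ rounds in step 1 takes at most two attempts in expectation. An attempt costs one call to $\mathcal A$ and $O(m)$ evaluations and operations. By Lemma 6, the uniform distribution on the resulting hypotheses satisfies the assumption of Lemma 7. Step 2 therefore takes $O(1)$ attempts in expectation, each of cost $O(m)$. ∎

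The resulting $k$ involves a Ramsey number, and we do not optimize it in general. Some dependence on the size of the largest $j$-star is unavoidable, as the next proof shows.

### 7.2 Too Few Voters

*Proof of Theorem 2(b), lower bound.* Take a $j$-star of size $N$ and tolerance $\alpha$, and let $S_N$ be its set of $\binom Nj$ points. If a nonempty $T\subseteq S_N$ has $j|T|<N$, then some index $i$ lies outside every $I$ with $x_I\in T$. Let $\mathcal A(f|_T)=h_i$, which is within $\alpha$ of $f$ on $T$.

Given $n$ voters of this kind, choose a $j$-set $I$ containing the indices of the first $j$ voters. At $x_I$, these voters all err in the same direction, and the median fails. Some subsample must therefore have size at least $N/j$.

One learner can do this for all $N$, since the sets $S_N$ can be chosen disjoint. Indeed, to avoid $s$ previously used points, start with a star of size $N+s$ and delete one index of $I$ for each used point $x_I$. On all remaining inputs, let $\mathcal A$ return any consistent function.

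Given $m$, take the largest $N\ge j$ with $\binom Nj\le m$. Then $m<\binom{N+1}j\le(2eN/j)^j$, so $N/j\ge m^{1/j}/6$. ∎

The same construction defeats $n\le r$ voters under any rule whose output lies between the smallest and largest vote: use an $n$-star. For every class, then, the median is within a factor of two of the best such rule.

*Proof of Theorem 2(b), upper bound.* We train each voter where the earlier ones overlap in their errors, in the spirit of Schapire (1990). Use nets with $\beta=\varepsilon$, and let $k(\delta)$ bound their size. Write
$$E_J=\{x\in S:|h_i(x)-f(x)|>\varepsilon\text{ for all }i\in J\},\qquad E_\emptyset=S.$$
We maintain the following for all sets $J$ of voters already chosen:
$$|E_J|\le\delta^{|J|}m\ \text{ if }|J|<j,\qquad E_J=\emptyset\ \text{ if }|J|=j.$$

The next training set includes a $\delta$-net for the uniform distribution on each nonempty $E_J$ with $|J|\le j-2$. It also includes all of $E_J$ whenever $|J|=j-1$, and one arbitrary point of $S$. The nets preserve the first condition. The second is preserved because $\alpha<\varepsilon$. After $n$ steps, no $j$ voters err at a common point. Hence
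$$K_{\mathcal A}(n,m)\le1+2^n\big(k(\delta)+\delta^{j-1}m\big). \tag{2}$$
For large $m$, apply Lemma 5 with $\delta=(\ln m/m)^{1/j}$. Both terms in parentheses are then $O(m^{1/j}\log^{1-1/j}m)$. ∎

### 7.3 The Logarithmic Factor

*Proof of Theorem 2(c).* For the smaller order, let the points be the $j$-subsets of $\mathbb N$. Take the zero function and the functions $h_i(I)=\mathbb I[i\in I]$. Exactly $j$ functions are positive at each point, so the VC-dimension is finite. The star rank is at least $j$.

If the sample has a positive example, that example leaves $j$ candidates. At most $j-1$ more examples eliminate those that err on the sample. Otherwise the target is zero on the sample. Under any distribution, at most $j/\delta$ hypotheses then have error above $\delta$, and one point from each error set gives a net. Now (2) with $\delta=m^{-1/j}$ gives $O(m^{1/j})$.

For the larger order, we use a random set system, as in the lower bound for nets of Komlós, Pach and Woeginger (1992). Let $m$ be large and put
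$$p=\Big(\frac{(2j+1)\ln m}m\Big)^{1/j},\qquad k=\Big\lfloor\frac{\ln m}{2p}\Big\rfloor,\qquad u=3j.$$
Choose $m^2$ subsets of an $m$-point set $X_m$, including each point in each subset independently with probability $p\le1/2$. The following hold with probability tending to one.

1. *Any $j$ subsets intersect.* The failure probability is at most $m^{2j}e^{-p^jm}=1/m$.
2. *Every set of at most $k$ points is missed by some subset.* Since $(1-p)^k\ge e^{-2pk}\ge1/m$, the failure probability is at most $2^me^{-m}$.
3. *No $u$ points lie in $u+1$ common subsets.* Since $m^2p^u=O(\ln^3m/m)$, the failure probability is at most $m^u(m^2p^u)^{u+1}=o(1)$.

Fix such a system for each large $m$. On the disjoint union of the $X_m$, take all these indicators and the zero function. A shattered set of $2u$ points would lie in a single $X_m$, and $u$ of its points would lie in $2^u$ common subsets. By property 3, the VC-dimension is less than $2u$.

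Label $X_m$ by zero. By property 2, a consistent learner can answer each subsample of size at most $k$ with one of the chosen subsets. By property 1, every majority of $2j-1$ such answers errs. Thus $K_{\mathcal A}(n,m)>k=\Omega(m^{1/j}\log^{1-1/j}m)$. ∎

## 8 Voters for BV functions

Let $\mathcal F$ be the class of functions $[0,1]\to[0,1]$ with total variation at most $v$. HKS show that its dual dimension has order $\log(v/t)$. Three voters suffice at every accuracy, and a logarithmic number is what makes each subsample linear in $v/\varepsilon$.

**Theorem 8.** *Let $\varepsilon\le1/2$, $M=v/\varepsilon\ge16$ and $0\le\alpha\le\varepsilon/2$. For every odd $n\ge3$, the supremum of $K_{\mathcal A}(n,m)$ over all $m$ and all $\alpha$-learners is*
$$\Theta\big(M^{(n+1)/(n-1)}\big),$$
*with universal constants.*

The underlying geometry is that of piercing unions of intervals, and we claim no novelty for it. The endpoint count and the exponent appear in Alon (1998) and Zerbib (2019). A matching quadratic lower bound for pairwise intersecting families appears in *Sharp bounds for piercing $d$-intervals* (2027). We give direct proofs in our setting.

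*Proof of the upper bound.* Let $\mu$ be a distribution on $S$ and let $\delta\le1$. Scan $S$ from left to right. Select a point whenever the mass since the last selection, including the current point, reaches $\delta$. The selected set $T$ has $1\le|T|\le1/\delta$. Each *gap*, meaning a maximal run of unselected points, has mass less than $\delta$.

The function $g=\mathcal A(f|_T)-f$ has variation at most $2v$, and $|g|\le\varepsilon/2$ on $T$. Each gap containing a point with $|g|>\varepsilon$ contributes more than $\varepsilon/2$ to this variation. So there are at most $4M$ such gaps, and their union $U(T)$ has mass at most $4M\delta$. Lemma 6 gives a distribution on training sets under which each point lies in $U(T)$ with probability at most $p=12M\delta$.

Draw $n$ training sets independently. If $j$ of the sets $U(T_i)$ intersect, then the left endpoint of a gap of one of them lies in the other $j-1$. The median therefore fails with probability at most
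$$\binom{2j-1}j\cdot j\cdot4Mp^{j-1}\le4M(8p)^{j-1}.$$
The right side equals $1/2$ when $8p=(8M)^{-1/(j-1)}$. For this choice, $1/\delta=96M(8M)^{1/(j-1)}\le768M^{j/(j-1)}$. ∎

*Proof of the lower bound.* Let $f=0$ and $L=\lfloor M/4\rfloor\ge M/5$. If $E$ is a union of at most $L$ intervals, then $2\varepsilon\mathbb I_E\in\mathcal F$. Let $q\ge1$ be the largest power of two with $4q^{j-1}\le L$, and let $k=\lfloor qL/2\rfloor$.

Suppose $q\ge2$. In the $j$-dimensional projective space over $\mathbb F_q$, a hyperplane has at most $2q^{j-1}\le L/2$ points. Each point lies in less than a $1/q$ fraction of the hyperplanes, and any $j$ hyperplanes meet. Let $S$ consist of one block of $jk+1$ consecutive points for each projective point.

If $|T|\le k$, averaging gives a hyperplane whose blocks contain at most $L/2$ points of $T$. Removing $T$ from these blocks leaves at most $L$ runs. Let the learner return $2\varepsilon$ times the indicator of the intervals spanned by these runs. This is a consistent answer. Any $j$ such voters share a block, from which they omit at most $jk$ points in total. They all err upward at a remaining point.

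If $q=1$, the same argument applies to a single block. In both cases, for $m\ge|S|$,
$$K_{\mathcal A}(n,m)>qL/2>(L/4)^{j/(j-1)}\ge M^{j/(j-1)}/400 .\qquad∎$$

The spikes $2\varepsilon\mathbb I_{\{x\}}$ form arbitrarily large $1$-stars around zero. The voting number is thus exactly three, as stated in Theorem 4.

## 9 Voters for Lipschitz, linear and semialgebraic classes

We complete the proof of Theorem 4 by computing the remaining star ranks. It is standard that these classes have finite fat-shattering dimensions.

**Lipschitz functions.** The hypotheses of a $1$-star of tolerance $\varepsilon/2$ are pairwise more than $\varepsilon/2$ apart in the supremum norm. Every class that is totally bounded in this norm therefore has $r=0$. By the Arzelà–Ascoli theorem, this includes the $L$-Lipschitz functions into $[-1,1]$ on a totally bounded space.

**Halfspaces.** Let $1\le j\le D/2$. Identify $x\in\mathbb R^{2j}\subseteq\mathbb R^D$ with the monic polynomial $p_x$ of degree $2j$ having these coefficients. The halfspaces $h_i(x)=\mathbb I[p_x(i)<1/2]$ and the points $x_I=\prod_{i\in I}(z-i)^2$ form arbitrarily large $j$-stars around $f=0$.

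Conversely, let $j=\lfloor D/2\rfloor+1$, and suppose there is a $j$-star of size $D+2+j$. On its points, write $h_i=\mathbb I[g_i>0]$, with $g_i$ affine and nonzero at each point. There is a nontrivial relation $\sum_{i\le D+2}c_ig_i=0$. After changing its sign if necessary, $P=\{i:c_i>0\}$ has at most $j$ elements. Choose $I$ with $I\cap[D+2]=P$. Then $\sigma c_ig_i(x_I)>0$ whenever $c_i\ne0$, a contradiction. Hence $r=\lfloor D/2\rfloor$.

**Semialgebraic families.** Let $\mathcal F=\{\phi(\cdot,\theta):\theta\in\mathbb R^s\}$, where $\phi:\mathbb R^D\times\mathbb R^s\to[-1,1]$ has a semialgebraic graph. Any fixed ReLU architecture with clipped output is an example. By quantifier elimination, each set $\{x:\sigma(h_i(x)-f(x))>\varepsilon\}$ is described by boundedly many polynomials of bounded degree. Any $N$ such sets produce $O(N^D)$ membership patterns (Pollack and Roy, 1993). A $j$-star produces $\binom Nj$ patterns, so $r\le D$.

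Equality holds for $h_\theta(x)=\mathbb I[\prod_{c=1}^D(x_c-\theta)=0]$. Take $f=h_0$, and let $x_I$ list the $D$ elements of $I\subseteq[N]$.

**Linear functionals.** If $j\varepsilon^2<1$, then $f=0$, $h_i=e_i$ and $x_I=j^{-1/2}\sum_{i\in I}e_i$ give arbitrarily large $j$-stars.

Conversely, take a $j$-star of size $N$ and tolerance $\alpha$. Let $\bar h$ be the mean of its hypotheses and put $w_i=h_i-\bar h$. Since $|\bar h(x_I)-f(x_I)|\le\alpha+2j/N$, evaluating at $x_I$ gives
$$\Big\|\sum_{i\in I}w_i\Big\|\ge j\Big(\varepsilon-\alpha-\frac{2j}N\Big)\quad\text{for every }I.$$
The average of $\|w_i\|^2$ is at most $1$. The average of $\langle w_i,w_l\rangle$ over $i\ne l$ is nonpositive, because $\sum_iw_i=0$. So the square of the left side averages to at most $j$ over all $I$. Letting $N\to\infty$ and $\alpha\to0$ gives $j\varepsilon^2\le1$. Hence $r=\lfloor\varepsilon^{-2}\rfloor$ when $\varepsilon^{-2}$ is not an integer. ∎
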